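\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Half-Entropy Law for Log-Likelihood Compression of Finite Euclidean Sources\\ with Perfect Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yadav, Song, Shkel and \"Ozg\"ur obtain perfect perception by passing a source $X$ through a noisy channel and compressing the output $Z$ under log-likelihood loss. For finite alphabets and squared Euclidean distortion, they show that the channel can be chosen so that the reconstruction $Y$ has the optimal mutual information $I(X;Y)=R$. The compressor, however, runs at rate $I(X;Z)$. We determine the worst case of this rate in the same setting. Some optimal channel always has $I(X;Z)\le R+\frac12H(X)$, and there are sources with $R=o(H(X))$ for which every optimal channel has $I(X;Z)\ge(\frac12-o(1))H(X)$. If $I(X;Y)$ may be as large as $KR$, the worst-case coefficient of $H(X)$ stays positive and is asymptotic to $1/(4K)$. If $I(X;Y)$ is unrestricted, rate $\sqrt{R\,H(X)}+R/3$ suffices, and the leading term is sharp. The last result is a dimension-free bound on what common randomness can save under perfect perception.
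\end{abstract}

\section{Introduction}
Let $X\sim P$ be a source on a finite alphabet $\cX$ with distortion measure $d$. Choose a noise channel $P_{Z|X}$, and compress its output $Z$ under the log-likelihood loss
\begin{equation}
d_{\ell\ell}(z,y)=\log\frac{1}{P_{Z|X}(z|y)}
\end{equation}
at distortion level $H(Z|X)$. This scheme is due to Yadav, Song, Shkel and \"Ozg\"ur~\cite{YSSO}. Its reconstruction $Y$ is a sample from the posterior $P_{X|Z}$, so $Y\sim P$ and perception is perfect. Theorem~4 of~\cite{YSSO} says that if the matrix $[e^{-\lambda d(x,y)}]$ is completely positive for every $\lambda>0$, then some noise channel makes $(X,Y)$ an optimal coupling. That is, $\E[d(X,Y)]\le D$ and $I(X;Y)=R(D)$, where $R(D)$ is the rate-distortion function with perfect perception.

That theorem concerns $I(X;Y)$. By~\cite[Theorem~1(iii)]{YSSO}, the rate that the log-likelihood compressor spends is
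\begin{equation}\label{eq:overhead}
I(X;Z)=I(X;Y)+I(X;Z|Y).
\end{equation}
We call $I(X;Z|Y)$ the \emph{overhead}. Each completely positive factorization of the optimal coupling gives a noise channel, so one may hope to choose a channel with small overhead. This would turn an optimal coupling into a nearly optimal compressor. We determine how far this improvement can go. For finite-valued distortions that satisfy the hypothesis of~\cite[Theorem~4]{YSSO}, the overhead can always be brought down to half of the source entropy, and no smaller fraction is possible.

\subsection{Related work}
The rate-distortion-perception function was introduced by Blau and Michaeli~\cite{BM}, who also used posterior sampling to bound it. When the whole reconstructed block must have the law of the source block, the optimal rate depends on the available common randomness~\cite{SLY,Wagner}. With an unlimited amount it is $R(D)$. With none, and for squared error, it is Shannon's rate-distortion function at $D/2$~\cite{Yan,TA,Wagner}; see~\cite{CK} for a survey. The two rates are known for Gaussian sources~\cite{Wagner}, where their difference grows linearly with the dimension, and the uniform law on a sphere is treated in~\cite{Sphere}. These sources are continuous, so they do not show how the difference compares with the entropy. We are not aware of earlier sharp bounds of this kind, or of earlier bounds on the best overhead in~\eqref{eq:overhead}.

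Our noise channel is, up to scaling, the midpoint of the Schr\"odinger bridge from $P$ to itself~\cite{Leonard}. Zou, Chen, \"Ozg\"ur and Wang~\cite{ZCOW} glue Gaussian half-bridges at a midpoint for a different purpose, namely to bound $R(D)$ by its Gaussian value. Our main analytic tool comes from spin glass theory. For a convex function $\varphi$ of a Gaussian vector $G$, the map $p\mapsto p^{-1}\log\E e^{p\varphi(G)}$ is convex. This was proved by W.-K.~Chen~\cite{Chen} from the Bou\'e--Dupuis formula~\cite{BD}, with a precursor in~\cite{AC}. We use the same argument with one more variable.

\subsection{Contributions and Organization}
Section~\ref{sec:notation} defines the rates under study. Section~\ref{sec:half} gives the half-entropy law and the sources that show it to be sharp. It then shows that a constant-factor tolerance in $I(X;Y)$ does not remove the overhead. Section~\ref{sec:cr} drops the constraint on $I(X;Y)$ and obtains a geometric-mean law for coding without common randomness. These results are for finite alphabets and squared Euclidean distortions in any dimension. Section~\ref{sec:cp} shows that if complete positivity holds only at the operating slope, the overhead can be almost the whole entropy. All proofs are in the Appendix.

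\section{Notations and Background}\label{sec:notation}
Logarithms are natural, and $t_+=\max(t,0)$. The alphabet $\cX$ is finite with at least two letters, $P$ has full support, and $H=H(X)$. A \emph{coupling} is a law on $\cX\times\cX$ with both marginals equal to $P$. We write
\begin{equation}
R(D)=\min\{I(X;Y):\ (X,Y)\text{ is a coupling},\ \E[d(X,Y)]\le D\},
\end{equation}
which is $R(D,0)$ in the notation of~\cite{YSSO}.

\begin{definition}[Euclidean source]
The pair $(X,d)$ is \emph{Euclidean} if $d(x,y)=\|v_x-v_y\|^2$ for some vectors $v_x\in\mathbb{R}^k$ and some $k$.
\end{definition}

\begin{remark}
Euclidean sources satisfy the hypothesis of~\cite[Theorem~4]{YSSO}, by~\cite[Remark~3]{YSSO}. Conversely, suppose that a finite-valued $d$ satisfies it. Expanding $\sum c_xc_ye^{-\lambda d(x,y)}\ge0$ at $\lambda=0$ gives $\sum c_xc_yd(x,y)\le0$ whenever $\sum c_x=0$. By Schoenberg's theorem~\cite{Schoenberg}, $d(x,y)=\|v_x-v_y\|^2+\frac12(d(x,x)+d(y,y))$. The last term has the same mean under every coupling, so it only shifts $D$. Our upper bounds therefore cover all such $d$.
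\end{remark}

Given a noise channel, $Y$ always denotes the output of the scheme. Thus $X$ and $Y$ are conditionally i.i.d.\ given $Z$.

\begin{definition}[Compressor rate]
For $1\le K<\infty$, let
\begin{equation}
S_K(D)=\min_{P_{Z|X}}\{I(X;Z):\ \E[d(X,Y)]\le D,\ \ I(X;Y)\le K R(D)\}.
\end{equation}
Let $S_\infty(D)$ be the same minimum without the constraint on $I(X;Y)$.
\end{definition}

In particular, $S_1(D)$ is the least compressor rate among all channels that realize~\cite[Theorem~4]{YSSO}.

\begin{remark}\label{rem:mix}
A noise channel is described by the law of its posterior $\mu=P_{X|Z}(\cdot|Z)$, which can be any law on the simplex with mean $P$. The coupling is $\E[\mu\mu^\top]$, and $I(X;Z)=\E[\KL(\mu\|P)]$. Time sharing, with the choice recorded in $Z$, averages both quantities. Under it $I(X;Y)$ is at most the average, by convexity. Since $\mu\mapsto(\mu\mu^\top,\KL(\mu\|P))$ is continuous on a compact set, Carath\'eodory's theorem shows that finite-valued $Z$ suffice and that the minima are attained whenever they are feasible.
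\end{remark}

We also use the Lagrangian
\begin{equation}
F(\lambda)=\min_{\text{couplings}}\big\{I(X;Y)+\lambda\E[d(X,Y)]\big\},\qquad\lambda\ge0.
\end{equation}
For a Euclidean source, the choice $Y=X$ shows that $F(\lambda)\le H$. The minimizer is unique (Appendix~\ref{app:gibbs}), and we denote it by $W_\lambda$.

\section{Properties of the Compressor Rate}\label{sec:half}

\begin{theorem}[Half-entropy law]\label{thm:half}
\leavevmode
\begin{itemize}
\item[(i)] For every Euclidean source and every $\lambda\ge0$, some noise channel induces $W_\lambda$ and has $I(X;Z|Y)\le\frac12F(\lambda)$. Consequently, for all $D\ge0$,
\begin{equation}\label{eq:half}
S_1(D)\le R(D)+\tfrac12H(X).
\end{equation}
\item[(ii)] For every $\varepsilon>0$ there are uniform Euclidean sources of arbitrarily large entropy, and a level $D$, with
\[
R(D)\le\varepsilon H(X)\qquad\text{and}\qquad S_1(D)\ge(\tfrac12-\varepsilon)H(X).
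\]
\item[(iii)] Let $\alpha,\beta,C\ge0$ be constants such that $S_1(D)\le\alpha R(D)+\beta H(X)+C$ for all Euclidean sources and all $D$. Then $\beta\ge\frac12$, and $\beta=\frac12$ forces $\alpha\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for (i) and Appendix~\ref{app:lower} for (ii) and (iii).
\end{proof}

The lower bounds in Theorems~\ref{thm:half}--\ref{thm:geo} all come from one family of sources. Put
\begin{equation}
J(t)=-\tfrac12\log(1-t^2),\qquad L(t)=-\tfrac12\log(1-t),\qquad h_\rho=J(\rho)+\frac{\rho}{1+\rho}.
\end{equation}

\begin{example}[Sampled sphere]\label{ex:sphere}
Fix $\rho\in(0,1)$ and $h>J(\rho)$. Draw $n=\lceil e^{kh}\rceil$ independent uniform points $v_1,\dots,v_n$ on the unit sphere of $\mathbb{R}^k$, and keep them fixed. Let $X$ be uniform on $\{1,\dots,n\}$, let $d(x,y)=\|v_x-v_y\|^2$, and let $D=2(1-\rho)$. With probability tending to one as $k\to\infty$,
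\begin{equation}\label{eq:example}
H=kh+o(k),\qquad R(D)\le kJ(\rho)+o(k),\qquad\text{and}\qquad S_1(D)\ge kL(\rho)-o(k)\ \text{ if }h>h_\rho.
\end{equation}
\end{example}

The values $kJ(\rho)$ and $kL(\rho)$ are the Gaussian rates with and without common randomness. The example shows that an entropy just above $kh_\rho$ already forces the second one. For small $\rho$ we have $J(\rho)\sim\rho^2/2$, $L(\rho)\sim\rho/2$ and $h_\rho\sim\rho$, which explains the constant $\frac12$.

\subsection{Connection to Approximately Optimal Couplings}
The overhead is not an artifact of exact optimality. For $K>1$ define
\begin{equation}
\underline c(K)=\frac12\Big(1-\sqrt{1-\tfrac1K}\Big),\qquad
\overline c(K)=\frac12\Big(1+(K-1)\log\big(1-\tfrac1K\big)\Big).
\end{equation}

\begin{theorem}\label{thm:K}
Let $1<K<\infty$.
\begin{itemize}
\item[(i)] Every Euclidean source satisfies $S_K(D)\le KR(D)+\overline c(K)H(X)$ for all $D\ge0$.
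\item[(ii)] For every $\varepsilon>0$ there are uniform Euclidean sources of arbitrarily large entropy, and a level $D$, with $R(D)\le\varepsilon H(X)$ and $S_K(D)\ge(\underline c(K)-\varepsilon)H(X)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:K}.
\end{proof}

\begin{remark}
Both constants tend to $\frac12$ as $K\downarrow1$, and both equal $\frac1{4K}+O(K^{-2})$ as $K\to\infty$. They do not coincide in between. For instance, $\underline c(2)\approx0.146$ and $\overline c(2)\approx0.153$. We do not know the exact constant for a fixed $K\in(1,\infty)$.
\end{remark}

\section{Connection to Common Randomness}\label{sec:cr}
For a Euclidean source, $\E[d(X,Y)]=2\E\|v_X-\E[v_X|Z]\|^2$. Hence $S_\infty(D)$ is Shannon's squared-error rate-distortion function of $v_X$ at $D/2$. By the coding theorems recalled in the introduction, it is the best rate of \emph{any} block code with perfect perception and no common randomness, while $R(D)$ is the best rate with unlimited common randomness. The next theorem compares the two without reference to the dimension.

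\begin{theorem}[Geometric-mean law]\label{thm:geo}
\leavevmode
\begin{itemize}
\item[(i)] For every Euclidean source and every $D\ge0$, the rates $R=R(D)$ and $S=S_\infty(D)$ satisfy
\begin{equation}\label{eq:geo}
R\ge\frac{S^2}{H}\Big(1-\frac{S}{3H}\Big).
\end{equation}
In particular, $S\le\sqrt{RH}+R/3$ and $S-R\le H/3$.
\item[(ii)] For every $\varepsilon>0$ there are uniform Euclidean sources of arbitrarily large entropy, and a level $D$, with $0<R\le\varepsilon H$ and $S\ge(1-\varepsilon)\sqrt{RH}$. There are also Euclidean sources and levels with $S-R\ge0.245\,H$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

Thus, if a finite Euclidean source can be compressed to a small fraction $r$ of its entropy with common randomness, it can be compressed to a fraction $\sqrt r+O(r)$ without it. Some sources need $(1-o(1))\sqrt r$.

\section{Connection to Complete Positivity}\label{sec:cp}
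At a given $D$, the proof of~\cite[Theorem~4]{YSSO} uses complete positivity of $[e^{-\lambda d(x,y)}]$ only at the slope $\lambda$ that corresponds to $D$. The half-entropy law fails under this weaker hypothesis, even for a metric.

\begin{theorem}\label{thm:metric}
There is a sequence of uniform sources with $H\to\infty$, metrics $d$ with values in $\{0,1,2\}$, and slopes $\lambda>0$ such that $[e^{-\lambda d(x,y)}]$ is completely positive and, at $D=\E_{W_\lambda}[d]$, the scheme can realize the optimal coupling, but
\[
R(D)\to0\qquad\text{and}\qquad S_1(D)\ge H-O(\log H).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:metric}.
\end{proof}

\appendix

\subsection{Optimal couplings}\label{app:gibbs}
The facts in this subsection are standard. Let $(X,d)$ be Euclidean and let $\lambda\ge0$. The function
\[
a\mapsto\tfrac12\sum_{x,y}P(x)P(y)e^{a(x)+a(y)-\lambda d(x,y)}-\E[a(X)]
\]
is coercive on $\mathbb{R}^{\cX}$, because of its diagonal terms. At a minimizer $a$, the matrix
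\begin{equation}\label{eq:gibbs}
W_\lambda(x,y)=P(x)P(y)e^{a(x)+a(y)-\lambda d(x,y)}
\end{equation}
is a coupling. For any finite $d$, once~\eqref{eq:gibbs} is a coupling, every coupling $W$ satisfies
\begin{equation}\label{eq:identity}
I_W(X;Y)+\lambda\E_W[d]=2\E[a(X)]+\KL(W\|W_\lambda).
\end{equation}
So $W_\lambda$ is the unique minimizer of the Lagrangian, and $F(\lambda)=2\E[a(X)]$. Write $D_\lambda$ and $R_\lambda$ for its distortion and mutual information. Then $R(D_\lambda)=R_\lambda=F(\lambda)-\lambda D_\lambda$.

By uniqueness and compactness, $W_\lambda$ is continuous in $\lambda$. The function $F$ is concave, $F(0)=0$, and $D_\lambda$ is a supergradient at $\lambda$. Hence $F$ is continuously differentiable and $F'(\lambda)=D_\lambda$ is nonincreasing. Since $D_\lambda\le H/\lambda$, every $D\in(0,D_0)$ equals $D_\lambda$ for some $\lambda>0$.

The other levels are trivial. For $D\ge D_0$, take $Z$ constant. For $D=0$, every feasible coupling has $v_Y=v_X$, so $R(0)\ge H(v_X)$, and $Z=v_X$ has $I(X;Z)=I(X;Y)=H(v_X)$. In both cases $S_K(D)=R(D)\le H$ for all $K\in[1,\infty]$, and all our upper bounds hold. We therefore assume $0<D<D_0$ when proving them.

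\subsection{Proof of Theorem~\ref{thm:half}(i)}\label{app:upper}
Put $u_x=\sqrt{2\lambda}\,v_x$, and let $G$ have the standard Gaussian law $\gamma$ on $\mathbb{R}^k$. For $\eta\in\mathbb{R}^{\cX}$, $z\in\mathbb{R}^k$ and $p>0$, define
\begin{align}
f(\eta,z)&=\log\sum_xP(x)\exp\big(\eta(x)+\ip{u_x}{z}-\tfrac12\|u_x\|^2\big),\\
\Psi(p,\eta)&=\frac1p\log\E\big[e^{pf(\eta,G)}\big]-\E[\eta(X)].
\end{align}
The function $f$ is jointly convex, smooth and Lipschitz. Hence $\Psi$ is finite and differentiable. Also $\Psi(1,0)=0$.

\smallbreak\noindent\emph{Joint convexity of $\Psi$:}
We use the Bou\'e--Dupuis formula in the form of~\cite[Lemma~1]{Chen}. For Lipschitz $\varphi:\mathbb{R}^k\to\mathbb{R}$ and $p>0$,
\begin{equation}
\frac1p\log\E\big[e^{p\varphi(G)}\big]=\sup_{\zeta}\E\Big[\varphi\Big(B_1+p\int_0^1\zeta_t\,dt\Big)-\frac p2\int_0^1\|\zeta_t\|^2dt\Big].
\end{equation}
Here $B$ is a standard Brownian motion, and $\zeta$ ranges over progressively measurable processes with $\E\int_0^1\|\zeta_t\|^2dt<\infty$. Take $\varphi=f(\eta,\cdot)$. For each fixed $\zeta$, the expression under the supremum is jointly convex in $(p,\eta)$. Therefore $\Psi$ is jointly convex.

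\smallbreak\noindent\emph{The noise channel:}
With $a$ as in~\eqref{eq:gibbs}, set $\eta^*(x)=a(x)-\frac12\|u_x\|^2$, $f^*=f(\eta^*,\cdot)$, and
\[
\psi_x(z)=P(x)\exp\big(\eta^*(x)+\ip{u_x}{z}-\tfrac12\|u_x\|^2\big).
\]
A Gaussian integral gives
\begin{equation}\label{eq:factor}
\int\psi_x\psi_y\,d\gamma=P(x)P(y)e^{\eta^*(x)+\eta^*(y)+\ip{u_x}{u_y}}=W_\lambda(x,y).
\end{equation}
Let $(X,Y,Z)$ have the law $\psi_x(z)\psi_y(z)\gamma(dz)$. Then $(X,Y)\sim W_\lambda$, and $Z$ has density $e^{2f^*}$ with respect to $\gamma$. Given $Z=z$, the letters $X$ and $Y$ are i.i.d.\ with law $\psi_x(z)e^{-f^*(z)}$. Given $(X,Y)$, the vector $Z$ is Gaussian with mean $u_X+u_Y$. It follows that
\begin{align*}
I(X;Z)&=\E[\eta^*(X)]+\tfrac12\E\|u_X\|^2+\E\ip{u_X}{u_Y}-\E[f^*(Z)],\\
I(X;Y)&=2\E[\eta^*(X)]+\E\ip{u_X}{u_Y}.
\end{align*}
Subtracting,
\begin{equation}\label{eq:diff}
I(X;Z|Y)=\tfrac12\E\|u_X\|^2-\E[\eta^*(X)]-\E[f^*(Z)].
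\end{equation}

\smallbreak\noindent\emph{The tangent plane at $(2,\eta^*)$:}
Since $\E[e^{2f^*(G)}]=1$, at this point we have
\[
\Psi=-\E[\eta^*(X)],\qquad
\frac{\partial\Psi}{\partial p}=\tfrac12\E[f^*(Z)],\qquad
\frac{\partial\Psi}{\partial\eta(x)}=\int\psi_xe^{f^*}d\gamma-P(x)=0.
\]
The last equality follows by summing~\eqref{eq:factor} over $y$. Convexity now gives
\[
0=\Psi(1,0)\ge-\E[\eta^*(X)]-\tfrac12\E[f^*(Z)].
\]
Inserting this into~\eqref{eq:diff}, we obtain
\begin{equation}\label{eq:key}
I(X;Z|Y)\le\tfrac12\E\|u_X\|^2+\E[\eta^*(X)]=\E[a(X)]=\tfrac12F(\lambda).
\end{equation}
By Remark~\ref{rem:mix}, $Z$ can be replaced by a finite-valued variable. Choosing $\lambda$ with $D_\lambda=D$ and using $F(\lambda)\le H$ proves~\eqref{eq:half}.\hfill$\square$

\subsection{Properties of the sampled sphere}\label{app:sphere}
Fix $\rho$ and $h$ as in Example~\ref{ex:sphere}. Constants and $o(\cdot)$ terms may depend on $\rho$ and $h$. They never depend on the noise channel or on its output. Define $\tau\in(\rho,1)$ by $J(\tau)=h$, and let
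\[
g(t)=J\big(\min(t_+,\tau)\big),\qquad t\in\mathbb{R}.
\]
The function $g$ is nondecreasing and Lipschitz, takes values in $[0,h]$, and is convex on $(-\infty,\tau]$. For a unit vector $\omega$, let $N(\omega,t)$ be the number of letters $x$ with $\ip{v_x}{\omega}\ge t$.

\begin{lemma}\label{lem:code}
With probability tending to one as $k\to\infty$, the following hold.
\begin{itemize}
\item[(a)] $N(\omega,\tau)=O(k^2)$, uniformly over unit vectors $\omega$.
\item[(b)] $\KL(\mu\|P)\ge k\sum_x\mu(x)g(\ip{v_x}{\omega})-O(\log k)$, uniformly over unit vectors $\omega$ and laws $\mu$ on $\cX$.
\item[(c)] $R(D)\le kJ(\rho)+o(k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi_k(t)$ be the normalized measure of the cap $\{v:\ip{v}{\omega}\ge t\}$. We use the classical estimates $\pi_k(t)\le e^{-(k-1)J(t)}$ for $0\le t<1$ and $\pi_k(\rho)=e^{-kJ(\rho)+o(k)}$ (cf.~\cite{Shannon}). The first gives $\pi_k(t)\le e^{h}e^{-kg(t)}$ for all real $t$.

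Take a $1/k$-net of the sphere with at most $(3k)^k$ points, and the grid $k^{-1}\mathbb{Z}\cap[-2,1]$. A binomial variable exceeds $m$ with probability at most $2^{-m}$ if $m$ is at least six times its mean. So, except with probability $(3k+1)(3k)^k2^{-k^2}\to0$, we have $N(\omega',t')\le6n\pi_k(t')+k^2$ for all net points $\omega'$ and grid points $t'$. Given any unit $\omega$ and $t\in[-1,1]$, choose $\omega'$ within $1/k$ of $\omega$ and $t'\in[t-2/k,t-1/k]$. Since $g$ is Lipschitz and $ne^{-kg(t)}\ge1$,
\begin{equation}\label{eq:caps}
N(\omega,t)\le N(\omega',t')\le O(k^2)\,ne^{-kg(t)}.
\end{equation}
Taking $t=\tau$ gives (a). Cutting $[-1,1]$ into $2k$ equal intervals and applying~\eqref{eq:caps} at their left endpoints gives $\sum_xP(x)e^{kg(\ip{v_x}{\omega})}=O(k^3)$. Part (b) follows from the variational inequality $\KL(\mu\|P)\ge\E_\mu[\phi]-\log\E_P[e^\phi]$.

For (c), join $x\ne y$ when $\ip{v_x}{v_y}\ge\rho$. Each degree is binomial with mean $\Delta=(n-1)\pi_k(\rho)$, which grows exponentially in $k$. By the Chernoff and union bounds, all degrees lie in $[(1-\frac1k)\Delta,(1+\frac1k)\Delta]$ with probability tending to one. Give each ordered adjacent pair the mass $1/(n(1+\frac1k)\Delta)$, and complete the marginals on the diagonal. This coupling has distortion at most $D$ and diagonal mass at most $2/k$. Its mutual information is at most $\log(n/\Delta)+\frac2k\log n=kJ(\rho)+o(k)$.
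\end{proof}

From now on we fix points that satisfy Lemma~\ref{lem:code}. Consider any noise channel with $\E[d(X,Y)]\le D$, and put $T=\ip{v_X}{v_Y}$. The distortion constraint, and Lemma~\ref{lem:code}(b) with $\mu=P_{X|Y=y}$ and $\omega=v_y$, give
\begin{equation}\label{eq:T}
\E[T]\ge\rho,\qquad \tfrac1kI(X;Y)\ge\E[g(T)]-o(1).
\end{equation}

A posterior can create correlation in two ways. It can put large mass on a few letters, or it can spread its mass over a cap. The next lemma separates the two.

\begin{lemma}\label{lem:split}
There are functions $b=b(Z)\in[0,1]$ and $q=q(Z)\in[0,\tau^2]$, and an event $\cE$, such that
\begin{gather}
\PP(\cE|Z)=b^2,\qquad \E[T\one_{\cE}|Z]\le b^2q+o(1),\label{eq:split1}\\
\tfrac1kI(X;Z)\ge\E\big[(1-b)h+bL(q)\big]-o(1).\label{eq:split2}
\end{gather}
\end{lemma}
\begin{proof}
Fix $z$ and let $\mu=P_{X|Z=z}$. Call $x$ \emph{light} if $\mu(x)\le k^{-3}$. Let $b$ be the mass of the light letters, and let $\cE$ be the event that $X$ and $Y$ are both light. Write $\mu=(1-b)\mu_0+b\mu_1$, where $\mu_1$ and $\mu_0$ are $\mu$ conditioned on the light letters and on the others. Terms of weight zero are omitted, and we set $q=0$ if $b=0$.

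Write $m=\sum_x\mu_1(x)v_x=\|m\|\omega$ with $\omega$ a unit vector, and set
\[
t=\Big(\sum_x\mu_1(x)\min(\ip{v_x}{\omega},\tau)\Big)_+,\qquad q=t^2.
\]
By Lemma~\ref{lem:code}(a), the light letters with $\ip{v_x}{\omega}\ge\tau$ have $\mu$-mass $O(1/k)$. Hence $b\|m\|\le bt+O(1/k)$. Since $\E[T\one_\cE|Z=z]=b^2\|m\|^2$, this proves~\eqref{eq:split1}.

Jensen's inequality on $(-\infty,\tau]$ gives $\sum_x\mu_1(x)g(\ip{v_x}{\omega})\ge J(t)=L(q)$. So $\KL(\mu_1\|P)\ge kL(q)-O(\log k)$ by Lemma~\ref{lem:code}(b). The law $\mu_0$ has at most $k^3$ atoms, so $\KL(\mu_0\|P)\ge kh-3\log k$. Finally,
\[
\KL(\mu\|P)\ge(1-b)\KL(\mu_0\|P)+b\KL(\mu_1\|P)-\log2.
\]
Averaging over $Z$ proves~\eqref{eq:split2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}(ii) and (iii)}\label{app:lower}
We first prove the last claim in~\eqref{eq:example}. Let $h>h_\rho$, and take a channel that attains $S_1(D)$. Let
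\[
\ell(t)=J(\rho)+\frac{\rho}{1-\rho^2}(t-\rho)
\]
be the tangent to $J$ at $\rho$, so that $\ell(1)=h_\rho$. The continuous function $g-\ell$ is positive on $[-1,1]\setminus\{\rho\}$. On $[0,\tau]$ this is strict convexity of $J$. On $[\tau,1]$ we have $g=h>\ell(1)$. On $[-1,0]$ we have $g=0>\ell(0)$.

By~\eqref{eq:T} and Lemma~\ref{lem:code}(c), $\E[g(T)]\le J(\rho)+o(1)$ and $\E[\ell(T)]\ge J(\rho)$. Hence $\E[(g-\ell)(T)]\to0$, and therefore $\E|T-\rho|\to0$. By~\eqref{eq:split1},
\[
b^2(\rho-q)\le\E[(\rho-T)\one_\cE|Z]+o(1)\le\E\big[|T-\rho|\,\big|\,Z\big]+o(1).
\]
Consequently $\big(\E[b(\rho-q)_+]\big)^2\le\E[b^2(\rho-q)_+]\to0$.

Convexity gives $L(q)\ge L(\rho)-L'(\rho)(\rho-q)_+$. Also $L(\rho)=J(\rho)+\frac12\log(1+\rho)\le h_\rho<h$. So~\eqref{eq:split2} yields
\[
\tfrac1kS_1(D)\ge L(\rho)-L'(\rho)\E[b(\rho-q)_+]-o(1)=L(\rho)-o(1),
\]
which completes~\eqref{eq:example}.

As $\rho\to0$,
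\begin{equation}\label{eq:expand}
J(\rho)=\frac{\rho^2}2+O(\rho^4),\qquad L(\rho)=\frac\rho2+\frac{\rho^2}4+O(\rho^3),\qquad h_\rho=\rho-\frac{\rho^2}2+O(\rho^3).
\end{equation}
Part (ii) follows by taking $\rho$ small, then $h$ close to $h_\rho$, and then $k$ large. For (iii), divide the assumed bound by $k$, let $k\to\infty$, and let $h\downarrow h_\rho$. This gives $L(\rho)\le\alpha J(\rho)+\beta h_\rho$ for every $\rho\in(0,1)$. The linear terms in~\eqref{eq:expand} force $\beta\ge\frac12$. If $\beta=\frac12$, the quadratic terms force $\frac14\le\frac\alpha2-\frac14$, that is, $\alpha\ge1$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:K}}\label{app:K}
\noindent\emph{Upper bound:}
Let $D=D_\lambda$ and $R=R(D)$. We run the channel of Appendix~\ref{app:upper} at a smaller, random slope, and repair the distortion by sometimes revealing $X$.

For $s\in[0,\lambda]$ let $\theta_s=D/D_s$. This function is continuous and nondecreasing, and $\theta_\lambda=1$. Use the channel of slope $s$ with probability $\theta_s$, and $Z=X$ otherwise. The distortion is exactly $D$. By Remark~\ref{rem:mix} and~\eqref{eq:key},
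\begin{equation}\label{eq:A}
I(X;Y)\le A(s):=\theta_sR_s+(1-\theta_s)H,\qquad I(X;Z)\le A(s)+\tfrac12F(s).
\end{equation}
We have $\theta_sR_s=\theta_sF(s)-sD$ and $\theta_sF'(s)=D$. The product rule for Stieltjes integrals therefore gives $d(\theta_sR_s)=F(s)\,d\theta_s$. Since $R_0=0$ and $A(\lambda)=R$,
\begin{equation}\label{eq:stieltjes}
R=\int_0^\lambda F(t)\,d\theta_t,\qquad A(s)=R+\int_s^\lambda(H-F(t))\,d\theta_t.
\end{equation}

Let $\Xi\in[0,1/K]$ have the distribution function $\xi\mapsto(K-1)\xi/(1-\xi)$. As $F$ is continuous and strictly increasing on $[0,\lambda]$, we can define a random slope $\Lambda\in[0,\lambda]$ by $F(\Lambda)=\min(\Xi H,F(\lambda))$. For $t<\lambda$,
\[
(H-F(t))\,\PP(\Lambda\le t)=(H-F(t))\,\PP\big(\Xi\le F(t)/H\big)\le(K-1)F(t).
\]
By~\eqref{eq:stieltjes} and Fubini's theorem, $\E[A(\Lambda)]\le KR$. Moreover,
\[
\frac{\E[F(\Lambda)]}{H}\le\E[\Xi]=\int_0^{1/K}\Big(K-\frac{K-1}{1-\xi}\Big)d\xi=2\,\overline c(K).
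\]
The channels in~\eqref{eq:A} depend continuously on $s$. Time sharing them according to $\Lambda$ gives distortion $D$, $I(X;Y)\le KR$, and $I(X;Z)\le KR+\overline c(K)H$.

\smallbreak\noindent\emph{Lower bound:}
Let $c=\underline c(K)\in(0,\frac12)$, so that $4c(1-c)=1/K$. Use Example~\ref{ex:sphere} with $\rho$ small and $h=K\rho$, and take a channel that attains $S_K(D)$. For $t\le1$ and $0\le\nu\le h$,
\[
g(t)\ge\min(t_+^2/2,\,h)\ge\nu t-\nu^2/2.
\]
Apply this with $\nu=w:=2ch$ on $\cE$, and with $\nu=h$ on its complement:
\[
g(T)\ge hT-\frac{w^2}2-(h-w)T\one_\cE-\frac{h^2-w^2}2\one_{\cE^c}.
\]
Now take expectations and use~\eqref{eq:split1}, together with $b^2q\le2bL(q)$, $1-b^2\le2(1-b)$ and $h^2-w^2\le2h(h-w)$. This gives
\[
\E[g(T)]\ge h\rho-\frac{w^2}2-2(h-w)\E\big[(1-b)h+bL(q)\big]-o(1).
\]
By~\eqref{eq:T} and Lemma~\ref{lem:code}(c), the left side is at most $KJ(\rho)+o(1)$. Also $KJ(\rho)=h\rho/2+O_K(\rho^4)$ and $h\rho=4c(1-c)h^2$. Hence~\eqref{eq:split2} yields
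\[
2(1-2c)h\,\liminf_{k\to\infty}\frac{S_K(D)}k\ge\frac{h\rho}2-\frac{w^2}2-O_K(\rho^4)=2c(1-2c)h^2-O_K(\rho^4),
\]
where $O_K$ hides a constant that depends only on $K$. Thus $\liminf_kS_K(D)/H\ge c-O_K(\rho^2)$, while $\limsup_kR(D)/H\le J(\rho)/(K\rho)$. Taking $\rho$ small and then $k$ large proves (ii).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:geo}}\label{app:geo}
\noindent\emph{Upper bound:}
By Remark~\ref{rem:mix}, $S_\infty$ is convex. It vanishes at $D_0$, and $S=S_\infty(D)>0$ because $D<D_0$. So it has a supporting line $D'\mapsto M-\kappa D'$ at $D$ with $\kappa>0$, and
\[
M=S+\kappa D\le S_\infty(0)\le H.
\]
For every $s\ge0$, inequality~\eqref{eq:key} gives
\[
M-\kappa F'(s)\le S_\infty(D_s)\le R_s+\tfrac12F(s)=\tfrac32F(s)-sF'(s).
\]
This says that $\big(M-\frac32F(s)\big)(1-s/\kappa)^{-3/2}$ is nonincreasing on $[0,\kappa)$. Its value at $s=0$ is $M$, so
\[
R\ge F(s)-sD\ge\tfrac23M\big(1-(1-s/\kappa)^{3/2}\big)-sD.
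\]
Let $\sigma=S/M\in(0,1)$, so that $\kappa D=M(1-\sigma)$. Choosing $s$ with $1-s/\kappa=(1-\sigma)^2$ gives
\[
R\ge M(\sigma^2-\sigma^3/3)=S(\sigma-\sigma^2/3).
\]
The last bracket is increasing on $[0,1]$, and $\sigma\ge S/H$. This proves~\eqref{eq:geo}.

For the two consequences, put $r=R/H$ and $y=S/H\le1$. Then $r\ge y^2(1-y/3)\ge\frac23y^2$, and therefore
\[
y-\sqrt r\le\frac{y^2/3}{1+\sqrt{1-y/3}}\le\frac29y^2\le\frac r3,\qquad
y-r\le\frac{1-(1-y)^3}3\le\frac13.
\]

\smallbreak\noindent\emph{Lower bound:}
Use Example~\ref{ex:sphere} with $h=L(\rho)+\frac12$. The tangent $\tilde\ell$ to $L$ at $\rho$ is increasing, lies below $L$, and has $\tilde\ell(1)=h$. Hence $g(t)\ge\tilde\ell(t_+^2)$ on $[-1,1]$. Take any channel with $\E[d(X,Y)]\le D$, and write $m_Z=\E[v_X|Z]=\|m_Z\|\omega_Z$ with $\omega_Z$ a unit vector. By Jensen's inequality,
\[
\E\big[\ip{v_X}{\omega_Z}_+^2\big]\ge\E\|m_Z\|^2=\E[T]\ge\rho.
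\]
Applying Lemma~\ref{lem:code}(b) to each posterior gives $I(X;Z)\ge k\tilde\ell(\rho)-o(k)=kL(\rho)-o(k)$. In particular $S>0$ for large $k$, and then $R>0$ by~\eqref{eq:geo}. Together with Lemma~\ref{lem:code}(c), we obtain
\[
\limsup_k\frac RH\le\frac{J(\rho)}h,\qquad
\liminf_k\frac S{\sqrt{RH}}\ge\frac{L(\rho)}{\sqrt{hJ(\rho)}},\qquad
\liminf_k\frac{S-R}H\ge\frac{\log(1+\rho)}{1-\log(1-\rho)}.
\]
As $\rho\to0$, the first bound tends to $0$ and the second to $1$. At $\rho=0.6$, the third exceeds $0.245$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:metric}}\label{app:metric}
Split $n=mN$ equally likely letters into $m\ge2$ groups of size $N\ge2$. Let $d=1$ between different groups, and $d=2$ between distinct letters of one group. This is a metric. Take $e^{-\lambda}=\delta:=1/(2N)$ and $V=[e^{-\lambda d(x,y)}]$.

Let $\one_j$ be the indicator vector of group $j$. Let the random set $\mathcal{A}$ contain one uniform letter from each group, chosen independently. Comparing entries shows that
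\[
V=\frac N2\,\E\big[\one_{\mathcal{A}}\one_{\mathcal{A}}^\top\big]+\delta^2\sum_{j=1}^m\one_j\one_j^\top+\Big(\frac12-\delta^2\Big)\mathrm{Id},
\]
so $V$ is completely positive. All rows of $V$ have the same sum $\Sigma\ge m/2$. Hence $V/(n\Sigma)$ is a coupling of the form~\eqref{eq:gibbs}, so it equals $W_\lambda$. By~\eqref{eq:identity}, it is the only optimal coupling at its distortion $D$. Normalizing the nonnegative factors above writes it as $\E[\mu\mu^\top]$, so the scheme can realize it.

The density of $W_\lambda$ with respect to $P\otimes P$ is $nV/\Sigma\le2NV$. It is at most $1$ off the diagonal and at most $2N$ on the diagonal, which has mass at most $2/m$. Therefore
\[
R(D)\le\frac2m\log(2N),\qquad\text{and also}\qquad\PP(d(X,Y)=2)\le\frac{N\delta^2}{\Sigma}\le\frac1{2Nm}.
\]

Now take any channel that induces $W_\lambda$. For each $z$, let $\mathcal{A}_z$ contain one letter of largest posterior probability from each group. Let $r_j$ be the posterior mass of group $j$ outside $\mathcal{A}_z$. Group $j$ has mass at least $r_j$, and it retains mass at least $r_j$ after any one letter is removed. Thus
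\[
\PP(d(X,Y)=2\,|\,Z=z)\ge\sum_jr_j^2\ge\frac1m\,\PP(X\notin\mathcal{A}_z|Z=z)^2.
\]
Averaging and using Jensen's inequality gives $\PP(X\notin\mathcal{A}_Z)\le(2N)^{-1/2}$. It follows that
\[
H(X|Z)\le\log2+\log m+(2N)^{-1/2}\log n.
\]
With $m=\lceil\log^2N\rceil$ and $N\to\infty$, we obtain $R(D)\to0$ and $I(X;Z)\ge H-O(\log H)$.\hfill$\square$

\end{document}
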